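# Complete Separation of Supervalid Inequalities for Interdiction Games on Regular and Graph-Generated Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros associate a supervalid inequality with each critical nucleus of a binary interdiction game. For greedoids with the strong exchange property, whose bases form a matroid, they show that a given feasible set can be tested greedily, and they leave the choice of that set to a heuristic. We show that finding a violated nucleus inequality is NP-hard, even for spanning trees with 0/1 weights, but that the whole family can still be enforced. For regular matroids, and for matroids given by a construction from graphs using direct sums, minors, duals and induction, we build a linear relaxation that implies every nucleus inequality. Its size is polynomial if the follower's integer weights are polynomially bounded or take a bounded number of values, and quasi-polynomial otherwise. For the second class, it also implies a new family of supervalid inequalities with unbounded right-hand sides. For spanning trees with $q\ge2$ distinct weights, the relaxation and a minimum cut together bound the optimum within a factor $2(q-1)$, whereas the nucleus inequalities can lose a linear factor at $q=2$. Finally, we prove lower bounds for binary matroids, oracle matroids, and greedoids without strong exchange.

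**Keywords:** Network interdiction, Supervalid inequalities, Extended formulations, Matroids, Greedoids.

## 1 Introduction

In a binary interdiction game, a *leader* deletes a set $U$ from a ground set $\Delta$, and a *follower* then selects a lightest remaining member of a family $\Omega\subseteq2^\Delta$ of *structures*. Given nonnegative costs $c$, weights $w$ and a target $r$, the leader solves

$$\min_{U\subseteq\Delta}\ c(U)\quad\text{s.t.}\quad w(T)\ge r\ \text{ for all } T\in\Omega \text{ with } T\cap U=\emptyset. \tag{1}$$

A strategy is *null* if it meets every structure. The best null strategy is often easy to find; for spanning trees it is a minimum cut. With this incumbent in hand, only the set $\hat\Pi_0$ of feasible strategies that are not null remains to be searched. We call an inequality *supervalid* if it holds on $\hat\Pi_0$.

Supervalid inequalities originate with Israeli and Wood [15] and were recently adapted to multiple-pairs shortest-path interdiction [9]. Wei, Walteros and Pajouh [25] developed them for spanning trees. Wei and Walteros [24] gave a general theory. They characterized the sets $S$ for which $\sum_{e\in S}x_e\ge1$ is supervalid as the *critical nuclei*, and proposed the formulation

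$$\min\ c^\top x\quad\text{s.t.}\quad \sum_{e\in S}x_e\ge1\ \text{ for all critical nuclei } S,\qquad x\in\{0,1\}^\Delta. \tag{2}$$

Their main algorithmic result concerns games played on the bases of a greedoid with the strong exchange property. There, a greedy algorithm decides whether a given feasible set is a critical nucleus [24, Theorems 6 and 7]. The candidates are selected heuristically, so a fractional point that survives the procedure may still violate inequalities of (2).

Later work on matroid and spanning tree interdiction includes an exact branch-and-bound algorithm [26] and a logarithmic approximation [21]. We know of no earlier polynomial-time procedure that cuts off every point violating a nucleus inequality, even for spanning trees with 0/1 weights.

We obtain such a procedure by passing to a relaxation that is stronger than that of (2) and easier to solve. The theta body plays the same role for clique inequalities [14]. Our closest methodological predecessors are Bazzi et al. [3] and Fiorini, Huynh and Weltge [11], who derive relaxations from monotone Boolean formulas, and we use the composition rule of [11]. Applied directly, that rule does not give polynomial size here. Spanning tree games contain $s$-$t$ connectivity, which has no polynomial monotone formulas [17]. Moreover, each round of the rule is only guaranteed to gain one unit of right-hand side. We therefore use a formula only to add up the weights, and we handle the matroid with separate linear programs. Our contributions are the following.

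1. We give a closed form for the bilevel verifier of [24] that holds for every set in every matroid game. It leads to *nuclei of depth $d$*, which yield supervalid inequalities with right-hand side $d$.

2. We reduce the task of enforcing all nucleus inequalities on a matroid to the games in which one element has weight one and all others have weight zero. The reduction is polynomial if the integer weights are polynomially bounded or take a bounded number of values, and quasi-polynomial in general.

3. With the same size bounds, we construct a linear relaxation that implies every nucleus inequality for regular and for *graph-generated* matroids (Theorem 3). For the latter it implies the inequalities of all depths. For spanning trees with $q\ge2$ distinct weights, it gives, together with a minimum cut, a lower bound within a factor $2(q-1)$ of the optimum.

4. We show that direct separation is NP-hard, that binary matroids can require superpolynomial formulations, and that oracle matroids can require superpolynomially many queries. Without strong exchange, even verification can be coNP-hard.

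Section 2 fixes the notation and introduces three examples. Section 3 describes the nuclei of matroid games, and Section 4 constructs the relaxations. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $\Delta=\{1,\dots,n\}$ with $n\ge2$. We write $x(S)=\sum_{e\in S}x_e$, and $\mathbf 1_S$ is the indicator vector of $S$. The family of supersets of members of $\hat\Pi_0$ is denoted $\uparrow\hat\Pi_0$.

**Definition 1** (Critical Nucleus [24])**.** For a set $X$ that contains a structure, let $\operatorname{opt}(X)$ be the least weight of a structure in $X$. Define

$$\phi(S)=\max\{\operatorname{opt}(X)\mid X\supseteq S,\ X\text{ contains a structure}\}.$$

The set $S$ is a *critical nucleus*, or simply a *nucleus*, if $\phi(S)<r$.

The number $\phi(S)$ is the value of the bilevel verifier in [24, Theorem 4]. Taking complements gives

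$$U\in\ \uparrow\hat\Pi_0\iff\phi(\Delta\setminus U)\ge r. \tag{3}$$

**Definition 2** (Complete Relaxation)**.** A polytope $Q\subseteq[0,1]^\Delta$ is a *complete relaxation* of the game if it contains $\mathbf 1_U$ for every $U\in\ \uparrow\hat\Pi_0$ and satisfies $x(S)\ge1$ for every nucleus $S$.

By (3), the integer points of $Q$ are exactly the feasible points of (2). A separation algorithm for $Q$ performs *complete separation*: it either returns a violated supervalid inequality or certifies that all nucleus inequalities hold.

A *formulation* of a polytope is a linear system that projects onto it. Its *size* is the number of variables and constraints, not counting sign restrictions. A family of polytopes is *efficiently separable* if its members are defined by inequalities of polynomial encoding length and can be separated in polynomial time. Under this encoding condition, separation and linear optimization are polynomially equivalent [14, Theorem 6.4.9].

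Except in Proposition 7, $\Omega$ is the set of bases of a matroid $M$ with rank function $\operatorname{rk}$, closure $\operatorname{cl}$ and rank $\rho$. We refer to [22] for matroid theory. This setting covers the games of [24, Theorem 7]. Indeed, the bases of a greedoid with the strong exchange property form a matroid, and the greedy algorithm optimizes linear functions over them [18], so it also evaluates $\operatorname{rk}$.

The weights and the target are integers, and $0\le w_1\le\dots\le w_n=W$. Put $w_0=0$ and

$$L_k=\{1,\dots,k\},\qquad H_k=\Delta\setminus L_k,\qquad \delta_k=w_{k+1}-w_k .$$

Sums over $k$ run from $0$ to $n-1$. Let $q$ be the number of distinct weights, and set

$$\kappa=\min\bigl\{\,q,\ \log_2\bigl(2+\log_n(1+W)\bigr),\ \log_2n\,\bigr\}.$$

Thus $n^{O(\kappa)}$ is polynomial if $W\le n^{O(1)}$ or $q=O(1)$, and it is always at most $n^{O(\log n)}$.

### 2.2 Examples of Matroid Interdiction Games

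A matroid is *regular* if it is represented by a totally unimodular matrix. To define our second class, let $M'$ be a matroid on a set $R$, and assign a set $\Gamma(e)\subseteq R$ to each $e\in\Delta$. In the matroid *induced* from $M'$, a set $A\subseteq\Delta$ is independent if it has distinct representatives $\nu(e)\in\Gamma(e)$ such that $\nu(A)$ is independent in $M'$.

**Definition 3** (Graph-Generated Matroid)**.** A matroid is *graph-generated* if it is given by an expression whose leaves are graphic matroids and whose operations are direct sum, taking a minor, duality and induction. The *length* of the expression is the total size of all graphs, ground sets and sets $\Gamma(e)$ occurring in it.

**Example 1** (Spanning Tree Interdiction)**.** The follower selects a spanning tree of a connected graph $G=(V,E)$, which may have parallel edges. The matroid is both regular and graph-generated. △

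**Example 2** (Tree Packing Interdiction)**.** The follower selects the union of $t$ edge-disjoint spanning trees in a graph that has such a packing. The matroid is induced from $t$ disjoint copies of the graph, where $\Gamma(e)$ consists of the copies of $e$. △

**Example 3** (Staffing Interdiction)**.** The leader removes workers, and the follower hires a cheapest set of workers that can be matched onto a given set of jobs. This transversal matroid is induced from the graphic matroid of a forest. Every gammoid is a minor of a transversal matroid, so gammoids are graph-generated as well. △

## 3 Critical Nuclei in Matroid Games

### 3.1 An Exact Verifier

For $S\subseteq\Delta$, define

$$g_k(S)=\operatorname{rk}\bigl((S\cap L_k)\cup H_k\bigr)-\operatorname{rk}(S\cap L_k).$$

This is the rank of $H_k$ after contracting $S\cap L_k$. By submodularity, $g_k$ is nonincreasing in $S$. In particular, $g_k(S)\le g_k(\emptyset)=\operatorname{rk}(H_k)$.

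**Theorem 1.** *In every matroid game, $\phi(S)=\sum_k\delta_kg_k(S)$ for all $S\subseteq\Delta$. Hence $O(n)$ rank evaluations decide whether $S$ is a nucleus.*

*Proof.* Let $\psi(S)$ denote the sum. If $X$ is spanning, its greedy minimum basis $T$ satisfies $|T\cap L_k|=\operatorname{rk}(X\cap L_k)$ for all $k$. Therefore

$$\operatorname{opt}(X)=\sum_k\delta_k|T\cap H_k|=\sum_k\delta_k\bigl(\rho-\operatorname{rk}(X\cap L_k)\bigr)=\psi(X). \tag{4}$$

Since $\psi$ is nonincreasing, $\phi(S)\le\psi(S)$.

Suppose that $S$ is not spanning, and let $e$ be the largest element outside $\operatorname{cl}(S)$. For $k<e$, adding $e$ does not change $S\cap L_k$. For $k\ge e$, we have $H_k\subseteq\operatorname{cl}(S)$, so adding $e$ raises both ranks in the definition of $g_k$ by one. Thus $\psi(S\cup\{e\})=\psi(S)$. Repeating this step yields a spanning $X\supseteq S$ with $\operatorname{opt}(X)=\psi(X)=\psi(S)$. □

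### 3.2 Nuclei of Higher Depth

The closed form suggests a larger family of inequalities.

**Definition 4** (Depth)**.** For an integer $d\ge1$, a set $S$ is a *nucleus of depth $d$* if

$$\sum_k\delta_k\min\{g_k(S)+d-1,\ \operatorname{rk}(H_k)\}<r.$$

By Theorem 1, the nuclei of depth one are exactly the critical nuclei.

**Proposition 1.** *If $S$ is a nucleus of depth $d$, then $x(S)\ge d$ is supervalid.*

*Proof.* Removing one element from a set raises $g_k$ by at most one. If $|U\cap S|\le d-1$, then $g_k(\Delta\setminus U)\le g_k(S\setminus U)\le g_k(S)+d-1$. Also $g_k(\Delta\setminus U)\le\operatorname{rk}(H_k)$. Hence $\phi(\Delta\setminus U)<r$, and $U\notin\hat\Pi_0$ by (3). □

**Example 1** (Cont.)**.** Take a path $E_0$ with $2h$ edges of weight $0$ and cost $1$. In parallel to each of them, add an edge of weight $1$ and cost $h$, and let $r=h$. The optimum of (1) is $h$.

Here $\phi(S)=2h-|S\cap E_0|$, so every nucleus contains at least $h+1$ edges of $E_0$. The point $\mathbf 1_{E_0}/(h+1)$ satisfies all nucleus inequalities and costs less than $2$. The linear relaxation of (2) thus loses a factor of at least $n/8$. In contrast, $E_0$ is a nucleus of depth $h$, and the inequality $x(E_0)\ge h$ closes the gap. △

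### 3.3 Hardness of Direct Separation

Although nuclei are easy to verify, violated ones are hard to find.

**Proposition 2.** *Deciding whether a rational point violates some nucleus inequality is NP-complete for spanning tree games with weights in $\{0,1\}$ and $r=1$.*

*Proof.* Membership in NP follows from Theorem 1. It is NP-complete to decide whether given terminals in a connected graph $(V,E_0)$ can be connected by at most $b$ edges [13]. Give the edges of $E_0$ weight $0$, and add a star of weight-one edges on the terminals.

By Theorem 1, $\phi(S)$ is the rank of the star after contracting $S\cap E_0$. So $S$ is a nucleus exactly when $S\cap E_0$ connects the terminals. The point with all coordinates $1/(b+1)$ therefore violates a nucleus inequality if and only if $b$ edges suffice. □

Unless P = NP, an efficient complete separation procedure must therefore be allowed to return inequalities that do not belong to (2).

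## 4 Complete Separation

### 4.1 Composing Relaxations

Let $F$ be a monotone formula, that is, a tree of binary $\wedge$ and $\vee$ gates whose leaves are constants or variables $u_i$. Let $|F|$ be its number of nodes. Given polytopes $P_i\subseteq[0,1]^\Delta$, define $F[P]$ as follows. Replace $u_i$ by $P_i$, the constants $0$ and $1$ by $\emptyset$ and $[0,1]^\Delta$, each $\wedge$ by intersection, and each $\vee$ by the convex hull of the union.

This is the construction of [11], with arbitrary polytopes at the leaves. The next lemma adapts the arguments given there and uses Balas's formulation of a union [2].

**Lemma 1.** *Let $u$ be a Boolean assignment.*

1. *If $F(u)=1$ and $x\in[0,1]^\Delta$ lies in $P_i$ whenever $u_i=1$, then $x\in F[P]$.*
2. *If $F(u)=0$ and a convex set $C$ contains $P_i$ whenever $u_i=0$, then $F[P]\subseteq C$.*
3. *Formulations of size at most $s$ for the $P_i$ yield a formulation of size $O(|F|(s+n))$ for $F[P]$.*
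4. *If the $P_i$ are efficiently separable, then optimization and separation over $F[P]$ take time polynomial in $|F|$ and the input length.*

*Proof.* Statements 1 and 2 follow by induction on $F$. For statement 2, a false $\wedge$ gate has a false child, whose polytope contains that of the gate. Both children of a false $\vee$ gate are false, so $C$ contains both of their polytopes and hence the convex hull of their union.

For statement 3, give each node $v$ variables $(\lambda^v,x^v)$ with $0\le x^v_e\le\lambda^v$ for all $e$. The pair at the root is $(1,x)$. At a $\wedge$ gate, the pairs of both children equal that of the gate. At a $\vee$ gate, they sum to it. At a constant $0$, require $\lambda^v=0$. At a leaf $u_i$, impose a fresh copy of the formulation of $P_i$ on $x^v$, with its right-hand side multiplied by $\lambda^v$. By induction, the pairs feasible for the subtree $F_v$ are $(0,0)$ and those with $\lambda^v>0$ and $x^v/\lambda^v\in F_v[P]$.

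For statement 4, use the same system, with the defining inequalities of $P_i$ at the leaves. At a leaf with $\lambda^v>0$, separate $x^v/\lambda^v$ from $P_i$ and homogenize the resulting inequality. The lifted polytope can thus be separated, and therefore optimized over, in the stated time. This also optimizes over its projection $F[P]$, whose vertices have polynomial encoding length. Separation over $F[P]$ follows from [14]. □

We apply the lemma to a single Boolean function. It has $m=\binom{n+1}2$ inputs $u_{k,j}$, where $0\le k<n$ and $1\le j\le n-k$, and it is defined by

$$\theta(u)=1\iff\sum_k\delta_k\sum_ju_{k,j}\ge r.$$

Quasi-polynomial monotone formulas for weighted threshold functions are due to Beimel and Weinreb [4]; see also [8]. We include a standard argument to obtain the dependence on $\kappa$.

**Lemma 2.** *A monotone formula of size $n^{O(\kappa)}$ for $\theta$ can be constructed in time polynomial in $n^\kappa$ and the input length.*

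*Proof.* Sorting networks of logarithmic depth [1] give explicit monotone formulas of polynomial size for unweighted threshold functions. We prove one bound for each term in the definition of $\kappa$.

At most $q$ of the $\delta_k$ are nonzero. Take the disjunction, over all vectors $(j_k)$ on these indices with $0\le j_k\le n$ and $\sum_k\delta_kj_k\ge r$, of the conditions $\bigwedge_k[\sum_ju_{k,j}\ge j_k]$. This formula has size $n^{O(q)}$.

Next, write the defining inequality as $\sum_{i=1}^ma_iu_i\ge r$ with $0\le a_i\le W$. We may assume $1\le r\le mW$, since otherwise $\theta$ is constant. Set $\ell=1+\lceil\log_m(1+W)\rceil$, $a_0=m^\ell-r$ and $u_0=1$. Add the numbers $a_iu_i$ in base $m$. The digit sum $t_b$ in position $b$ is at most $m^2-1$, so the carries

$$\gamma_0=0,\qquad\gamma_{b+1}=\lfloor(\gamma_b+t_b)/m\rfloor$$

lie in $\{0,\dots,m\}$. Moreover, $\theta(u)=1$ if and only if $\gamma_\ell\ge1$.

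For an interval $J$ of positions, let $G_J^{\alpha,\beta}$ state that incoming carry $\alpha$ produces outgoing carry at least $\beta$. For one position, this is the condition $t_b\ge m\beta-\alpha$, an unweighted threshold on at most $m^2$ repeated inputs. The outgoing carry is nondecreasing in the incoming carry. Hence, if $J'$ and $J''$ are the lower and upper halves of $J$,

$$G_J^{\alpha,\beta}=\bigvee_{\gamma=0}^m\bigl(G_{J'}^{\alpha,\gamma}\wedge G_{J''}^{\gamma,\beta}\bigr).$$

This recursion gives a formula of size $(2m+2)^{\lceil\log_2\ell\rceil}m^{O(1)}$.

Finally, the algorithm of Frank and Tardos [12] replaces $(\delta_0,\dots,\delta_{n-1},r)$ in polynomial time by an integer vector whose entries have $O(n^3)$ bits. It preserves the sign of the inner product with every integer vector of $\ell_1$-norm at most $m+1$. In particular, it preserves $\theta$ and the nonnegativity of the $\delta_k$. The preceding construction then has size $n^{O(\log n)}$. □

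From now on, $F$ denotes this formula.

### 4.2 Reduction to Elementary Games

**Definition 5** (Elementary Game)**.** For $p\in\Delta$, the *elementary game* at $p$ is the game on $M$ with $w=\mathbf 1_{\{p\}}$ and $r=1$.

By Theorem 1, its nuclei are the sets $S$ with $p\in\operatorname{cl}(S\setminus\{p\})$. Equivalently, $S\cup\{p\}$ contains a circuit through $p$. By (3), a set $U$ belongs to $\uparrow\hat\Pi_0$ exactly when $U\cup\{p\}$ contains a cocircuit through $p$.

**Theorem 2.** *Let $M$ be a matroid, and for each $p$ let $Q_p$ be a complete relaxation of the elementary game at $p$. Then every game on $M$ has a complete relaxation $Q$ with the following properties.*

1. *Formulations of size at most $s$ for the $Q_p$ yield a formulation of size $n^{O(\kappa)}s$ for $Q$.*
2. *If the $Q_p$ are efficiently separable, then optimization and separation over $Q$ take time polynomial in $n^\kappa$ and the input length.*

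*Proof.* Fix an input $(k,j)$ and put $p=k+j$. Set $u_{k,j}(S)=1$ if $p\notin\operatorname{cl}((S\cap L_k)\cup H_p)$, and $u_{k,j}(S)=0$ otherwise. Adding the elements of $H_k$ to $S\cap L_k$ in decreasing order shows that $g_k(S)=\sum_ju_{k,j}(S)$. By Theorem 1,

$$F(u(S))=1\iff\phi(S)\ge r. \tag{5}$$

For $x\in[0,1]^\Delta$, let $x'$ agree with $x$ on $L_k$, equal $1$ on $\{k+1,\dots,p\}$, and equal $0$ on $H_p$. Define $P_{k,j}=\{x\in[0,1]^\Delta\mid x'\in Q_p\}$. Completeness of $Q_p$ gives two facts.

- If $u_{k,j}(\Delta\setminus U)=1$, then $\mathbf 1_U\in P_{k,j}$. Indeed, the zero coordinates of $(\mathbf 1_U)'$ form the set $(L_k\setminus U)\cup H_p$, which does not span $p$.
- If $u_{k,j}(S)=0$, then every $x\in P_{k,j}$ satisfies $x(S)\ge x'((S\cap L_k)\cup H_p)\ge1$.

Let $Q=F[P]$. By (3), (5) and Lemma 1(1), $Q$ contains $\mathbf 1_U$ for all $U\in\ \uparrow\hat\Pi_0$. By (5) and Lemma 1(2), it satisfies every nucleus inequality. The bounds follow from Lemmas 1 and 2. □

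Elementary games are themselves games with 0/1 weights. A class of matroids therefore admits efficiently separable complete relaxations for polynomially bounded weights *if and only if* it admits them for its elementary games. The same equivalence holds for formulations of polynomial size.

**Corollary 1.** *Consider a class of matroids in which, for nonnegative costs, a cheapest circuit through a given element can be found in polynomial time. Then its games have complete relaxations over which optimization and separation take time polynomial in $n^\kappa$ and the input length. The same holds with cocircuits in place of circuits.*

*Proof.* For circuits, let $Q_p$ consist of the points of $[0,1]^\Delta$ with $x(C\setminus\{p\})\ge1$ for all circuits $C\ni p$. The assumed algorithm separates these inequalities.

For cocircuits, let $Q_p$ be the convex hull of the vectors $\mathbf 1_U$ such that $U\cup\{p\}$ contains a cocircuit through $p$. To minimize a linear function over $Q_p$, put all elements of negative cost in $U$, reset their costs and that of $p$ to zero, and call the assumed algorithm. In both cases $Q_p$ is efficiently separable, so Theorem 2 applies. □

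### 4.3 Linking Relaxations

The proof of Theorem 2 treats each unit of $g_k$ separately, which yields only right-hand side one. To reach higher depths, we need a linear certificate that different units of rank are paid for by different deleted elements.

**Definition 6** (Linking Relaxation)**.** A pair $(U,I)$ with $I\subseteq U\subseteq\Delta$ is *linked* if $I$ is independent in $M/(\Delta\setminus U)$. A *linking relaxation* of $M$ is a polytope

$$K\subseteq\{(x,y)\in\mathbb R^\Delta\times\mathbb R^\Delta\mid 0\le y\le x\le1\}$$

that contains $(\mathbf 1_U,\mathbf 1_I)$ for every linked pair and satisfies

$$y(\operatorname{cl}(J))\le x(J)\qquad\forall J\subseteq\Delta. \tag{6}$$

Since $x\ge0$, it suffices to check (6) for independent $J$.

We begin with graphs. The construction combines the root-dependent orientations of Martin [19] with potentials of the kind used for directed Steiner tree relaxations [5, 27].

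**Proposition 3.** *The graphic matroid of $(V,E)$ has a linking relaxation with a formulation of size $O(|V|^2(|V|+|E|))$.*

*Proof.* Require $0\le y\le x\le1$, and $y_e=0$ for loops. Replace each remaining edge $e$ by two opposite arcs $e^+$ and $e^-$. For $s,v\in V$ and each arc $a$, introduce variables $o^s_a\ge0$, $f^{s,v}_a\ge0$ and $\pi^{s,v}\in\mathbb R^V$. For all $s$ and $v$, impose

$$\begin{aligned}
&o^s_{e^+}+o^s_{e^-}=y_e&&\text{for each non-loop edge } e,\\
&\pi^{s,v}_s=0,\qquad \pi^{s,v}_v=\textstyle\sum_{a\text{ entering }v}o^s_a,\\
&f^{s,v}_a\ge\pi^{s,v}_{\operatorname{head}(a)}-\pi^{s,v}_{\operatorname{tail}(a)}&&\text{for each arc } a,\\
&\textstyle\sum_{v'\in V}f^{s,v'}_a\le x_e&&\text{for each arc } a\in\{e^+,e^-\}.
\end{aligned}$$

Let $(U,I)$ be linked, and call the components of $(V,E\setminus U)$ *classes*. The edges of $I$ form a forest on the classes. Given $s$, root each tree of this forest so that the class of $s$ is a root. Let $o^s$ indicate the orientation of $I$ away from the roots. If an arc of this orientation enters $v$, let $\pi^{s,v}$ indicate the class of $v$. Otherwise let $\pi^{s,v}=0$. Choose $f$ as small as possible.

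Each class is entered at most once, and the class of $s$ is not entered. So the equations hold, and for fixed $s$ the vectors $\pi^{s,v}$ have disjoint supports. Hence $\sum_vf_a^{s,v}\le1$. This sum is zero for an arc of an edge outside $U$, because both of its ends lie in one class. Thus $(\mathbf 1_U,\mathbf 1_I)$ is feasible.

Now take any feasible solution and a tree $T$ with vertex set $Y\subseteq V$. Choose $s\in Y$, and orient $T$ away from $s$ to obtain $\vec T$. Summing along the path from $s$ to each $v\in Y$ gives

$$x(T)\ \ge\ \sum_{v\in Y}\sum_{a\in\vec T}f_a^{s,v}\ \ge\ \sum_{v\in Y}\pi^{s,v}_v\ \ge\ y(E[Y]),$$

where $E[Y]$ is the set of edges with both ends in $Y$. Adding these inequalities over the trees of a forest $J$ proves (6). □

**Proposition 4.** *A graph-generated matroid with an expression of length $N$ has a linking relaxation with a formulation of size $O(N^3)$, which can be constructed in polynomial time.*

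*Proof.* Proposition 3 handles the leaves of the expression. We show that each operation preserves the existence of a linking relaxation, at an additive cost in size that is linear in the data of the operation. The bounds $0\le y\le x\le1$ are imposed throughout.

*Direct sums.* Take the product of the relaxations.

*Minors.* For $M/C\setminus D$, fix $x=y=0$ on $C$, and fix $x=1$, $y=0$ on $D$. A linked pair $(U,I)$ of the minor gives the linked pair $(U\cup D,I)$ of $M$. Inequality (6) for $J$ in the minor follows from (6) for $J\cup C$ in $M$.

*Duality.* A pair $(U,I)$ is linked in $M^*$ exactly when $U\setminus I$ spans $U$ in $M$. Given a linking relaxation $K$ of $M$, let $K^*$ consist of the points $(x^*,y^*)$ satisfying

$$(x^*-y^*)^\top(x-y)\ge(y^*)^\top y\qquad\forall(x,y)\in K. \tag{7}$$

If $(U,I)$ is linked in $M^*$, then (6) for $J=U\setminus I$ gives $x(J)-y(J)\ge y(I)$ on $K$. This is (7) for $(\mathbf 1_U,\mathbf 1_I)$.

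Next, let $U$ be the closure of a set $J$ in $M^*$. Then $(U,U\setminus J)$ is linked in $M$. Substituting its indicator vectors for $(x,y)$ in (7) yields $x^*(J)\ge y^*(U)$. Hence $K^*$ is a linking relaxation of $M^*$.

Condition (7) says that a linear program over the nonempty polytope $K$, whose objective depends linearly on $(x^*,y^*)$, has nonnegative minimum. As in [19], we express this by requiring a dual solution of nonnegative value. This step exchanges the variables and constraints of the formulation and adds linearly many more.

*Induction.* Let $M$ be induced from a matroid $M'$ on $R$ with rank function $\operatorname{rk}'$ and linking relaxation $K'$. Write $\Gamma(Z)=\bigcup_{e\in Z}\Gamma(e)$. Rado's theorem [22] gives

$$\operatorname{rk}(A)=\min_{Z\subseteq A}\ \bigl(|A\setminus Z|+\operatorname{rk}'(\Gamma(Z))\bigr). \tag{8}$$

Suppose that $Z$ attains this minimum and that $B$ is a basis of $A$ with representatives $\nu$. The inequalities $|B\setminus Z|\le|A\setminus Z|$ and $|B\cap Z|\le\operatorname{rk}'(\Gamma(Z))$ must both be tight. Therefore

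$$A\setminus Z\subseteq B,\qquad\nu(B\cap Z)\text{ is a basis of }\Gamma(Z). \tag{9}$$

Introduce $(x',y')\in K'$ and variables $\mu_{ev}\ge0$ for $v\in\Gamma(e)$. Abbreviate $\mu_e=\sum_v\mu_{ev}$, and impose

$$\sum_e\mu_{ev}=y'_v\quad(v\in R),\qquad\mu_e\ge y_e\quad(e\in\Delta),\qquad x_e-y_e+\mu_e\ge x'_v\quad(v\in\Gamma(e)).$$

Let $(U,I)$ be linked in $M$, and let $Z$ attain (8) for $X=\Delta\setminus U$. Since $\operatorname{rk}(X\cup I)=\operatorname{rk}(X)+|I|$, the same $Z$ attains (8) for $X\cup I$. Choose a basis of $X\cup I$ with representatives $\nu$, and put $D=(X\setminus Z)\cup I$. By (9), this basis contains $D$, and $(R\setminus\Gamma(Z),\nu(D))$ is linked in $M'$.

Let $(x',y')$ be the indicator vectors of this pair. Set $\mu_{e,\nu(e)}=1$ for $e\in D$, and set all other $\mu_{ev}$ to zero. With $(x,y)=(\mathbf 1_U,\mathbf 1_I)$, the first two families of constraints hold. In the third, the left side is $1$ for $e\notin Z$, and both sides are $0$ for $e\in Z$. Thus $(\mathbf 1_U,\mathbf 1_I)$ is feasible.

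Finally, take any feasible solution and an independent set $J$ with representatives $\nu$. Let $Z$ attain (8) for $A=\operatorname{cl}(J)$. By (9) and by (6) for $K'$,

$$\sum_{e\in J\cap Z}(x_e-y_e+\mu_e)\ \ge\ x'(\nu(J\cap Z))\ \ge\ y'(\Gamma(Z))\ \ge\ \sum_{e\in Z}\mu_e\ \ge\ \sum_{e\in J\cap Z}\mu_e+y(Z\setminus J).$$

Hence $x(J\cap Z)\ge y(Z)$. By (9) we also have $J\setminus Z=A\setminus Z$, so $x(J\setminus Z)\ge y(A\setminus Z)$. The sum of these two inequalities is (6). □

### 4.4 The Complete Separation Theorem

**Theorem 3.** *Consider a game with nonnegative integer weights on a matroid $M$ with $n$ elements.*

1. *If $M$ is given by a totally unimodular matrix, the game has a complete relaxation with a formulation of size $n^{O(\kappa)}$.*
2. *If $M$ is graph-generated by an expression of length $N$, the game has a complete relaxation with a formulation of size $n^{O(\kappa)}N^3$. This relaxation satisfies $x(S)\ge d$ for every $d\ge1$ and every nucleus $S$ of depth $d$.*

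*Both formulations are independent of the costs and can be constructed in time polynomial in $n^\kappa$ and the input length. In particular, complete separation takes polynomial time if the weights are polynomially bounded or take a bounded number of values, and quasi-polynomial time for arbitrary weights.*

*Proof.* For statement 1, let $A$ be the matrix, with dependent rows removed, and let $A_e$ denote its columns. Define

$$Q_p=\{x\in[0,1]^\Delta\mid\exists\pi:\ \pi^\top A_p=1,\ \ -x_e\le\pi^\top A_e\le x_e\ \ \forall e\ne p\}.$$

By total unimodularity, every cocircuit is the support of a $\{0,\pm1\}$-vector in the row space of $A$, and every circuit is the support of such a vector in its kernel [22].

The first fact shows that $\mathbf 1_U\in Q_p$ whenever $U\cup\{p\}$ contains a cocircuit through $p$. By the second, a circuit $C\ni p$ gives $A_p=\sum_{e\in C\setminus\{p\}}\pm A_e$, and therefore $1=\pi^\top A_p\le x(C\setminus\{p\})$ on $Q_p$. Thus $Q_p$ is a complete relaxation of the elementary game at $p$, and Theorem 2 applies.

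For statement 2, let $K$ be the linking relaxation of Proposition 4. Let $x^{(k)}$ agree with $x$ on $L_k$ and equal $1$ on $H_k$. Define

$$P_{k,j}=\{x\in[0,1]^\Delta\mid\exists y:\ (x^{(k)},y)\in K,\ y(H_k)\ge j\},\qquad Q=F[P].$$

Suppose that $g_k(\Delta\setminus U)\ge j$. Then some $I\subseteq H_k$ of size $j$ is independent in $M/(L_k\setminus U)$. The pair $(U\cup H_k,I)$ is linked, so $\mathbf 1_U\in P_{k,j}$.

Now let $U\in\ \uparrow\hat\Pi_0$, and set $u_{k,j}=1$ exactly when $j\le g_k(\Delta\setminus U)$. By (3) and Theorem 1, $F(u)=1$. Lemma 1(1) gives $\mathbf 1_U\in Q$.

For any set $S$, choose a basis $B$ of $H_k$ in $M/(S\cap L_k)$, and put $J=(S\cap L_k)\cup B$. Then $|B|=g_k(S)$ and $H_k\subseteq\operatorname{cl}(J)$. By (6), every $x\in P_{k,j}$ satisfies

$$x(S)+g_k(S)\ \ge\ x^{(k)}(J)\ \ge\ y(H_k)\ \ge\ j. \tag{10}$$

Taking $S=\emptyset$ shows that $P_{k,j}$ is empty for $j>\operatorname{rk}(H_k)$.

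Let $S$ be a nucleus of depth $d$, and now set $u_{k,j}=1$ exactly when

$$j\le\min\{g_k(S)+d-1,\ \operatorname{rk}(H_k)\}.$$

Then $F(u)=0$ by Definition 4. Whenever $u_{k,j}=0$, either $P_{k,j}$ is empty or (10) gives $x(S)\ge d$ on $P_{k,j}$. By Lemma 1(2), $x(S)\ge d$ holds on $Q$. The case $d=1$ shows that $Q$ is complete. The size and time bounds follow from Lemmas 1 and 2. □

### 4.5 Examples of Complete Relaxations

Theorem 3(2) applies to all three examples of Section 2.2. For spanning trees, we can also bound the quality of the relaxation.

We use the known integrality gap of the Naor–Rabani relaxation of minimum $k$-cut [20, 6, 7], in the following form. Let $h$ be a positive integer, and suppose that $x\in[0,1]^E$ satisfies $x(T)\ge h$ for every spanning tree $T$ of a connected graph. Then, for any $c\ge0$, there is an edge set of cost at most $2c^\top x$ whose deletion lowers the rank by at least $h$. The same holds for maximal forests of a disconnected graph, since gluing its components at one vertex preserves the matroid.

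**Corollary 2.** *Consider a spanning tree game with $q\ge2$ distinct weights. Let $z^\star$ be the optimum of (1), let $z_1$ be the cost of a minimum cut, and let $z_Q=\min_{x\in Q}c^\top x$ for the relaxation of Theorem 3(2), with $z_Q=\infty$ if $Q$ is empty. Then*

$$\min\{z_1,z_Q\}\le z^\star\le2(q-1)\min\{z_1,z_Q\}.$$

*Proof.* An optimal strategy is null or belongs to $\hat\Pi_0$, which proves the first inequality. Since $z^\star\le z_1$, it remains to show that $z^\star\le2(q-1)z_Q$ when $z_Q$ is finite.

Set $u_{k,j}=1$ exactly when $P_{k,j}$ contains a point of cost at most $z_Q$. Lemma 1(2), applied to the open halfspace $\{x\mid c^\top x>z_Q\}$, shows that $F(u)=1$. Let $j_k$ be the largest $j$ with $u_{k,j}=1$, or zero if there is none. Then $\sum_k\delta_kj_k\ge r$.

For each $k$ with $\delta_k>0$, put $h_k=j_k-\rho+\operatorname{rk}(L_k)$. If $h_k\le0$, let $U_k=\emptyset$. This case includes $k=0$, because $j_0\le\rho$. Otherwise, take $x\in P_{k,j_k}$ with $c^\top x\le z_Q$. By (10), $x(T)\ge h_k$ for every maximal forest $T$ of $L_k$. The cited result gives a set $U_k\subseteq L_k$ of cost at most $2z_Q$ that lowers the rank of $L_k$ by at least $h_k$. In both cases,

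$$\rho-\operatorname{rk}(L_k\setminus U_k)\ge j_k.$$

There are $q-1$ indices $k\ge1$ with $\delta_k>0$, so $U=\bigcup_kU_k$ costs at most $2(q-1)z_Q$. Either $U$ is null, or (4) gives $\operatorname{opt}(\Delta\setminus U)\ge\sum_k\delta_kj_k\ge r$. Thus $U$ is feasible. □

**Example 1** (Cont.)**.** Suppose that the weights lie in $\{0,1\}$, and let $k$ be the number of edges of weight zero. Then no formula is needed. By the proof of Theorem 3, the single polytope $P_{k,r}$ is complete and satisfies the inequalities of all depths. Its formulation has size $O(|V|^2|E|)$. This covers the instances of Proposition 2, on which direct separation is NP-hard. △

## 5 Limits of Complete Separation

We now show that some restriction on the follower's structures is necessary. First, the word *regular* cannot be replaced by *binary*. The argument is related to the treatment of matchings in [11, Section 5.1].

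**Proposition 5.** *For infinitely many $n$, there is an elementary game on a binary matroid with $n$ elements such that every formulation of every complete relaxation has size $2^{\Omega(\sqrt n)}$.*

*Proof.* Let $(V,E)$ be a complete graph of even order. Over $\mathrm{GF}(2)$, append an all-ones column $p$ to its incidence matrix, and consider the elementary game at $p$.

The columns of a perfect matching sum to $p$, so every perfect matching is a nucleus. For $A\subseteq V$, let $\partial(A)$ be the set of edges with exactly one end in $A$. If $|A|$ is odd, then $\mathbf 1_A$ is orthogonal to every column in $E\setminus\partial(A)$ but not to $p$. Hence $\partial(A)\in\ \uparrow\hat\Pi_0$.

Suppose that a complete relaxation $Q$ has a formulation of size $s$, and consider

$$\Bigl\{z\in\mathbb R_+^E\ \Big|\ z(\partial(\{v\}))=1\ \ \forall v\in V,\quad\sum_{e\in E}z_ex_e\ge1\ \ \forall x\in Q\Bigr\}.$$

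This set contains all perfect matchings and satisfies all odd-cut inequalities. By Edmonds's theorem [10], it is the perfect matching polytope. Linear programming duality gives it a formulation of size $O(s+|E|)$. Rothvoß [23] proved that every formulation of this polytope has size $2^{\Omega(|V|)}$. □

Next, the greedy verification available for all greedoids with strong exchange cannot be upgraded to efficient complete separation on that entire class. The proof hides a small circuit, or several small cocircuits, in a uniform matroid, in the style of [16].

**Proposition 6.** *Fix any choice of complete relaxations for the elementary games on all matroids. For infinitely many $n$, every deterministic algorithm that decides membership in these relaxations needs $2^{\Omega(\sqrt n)}$ independence queries in the worst case.*

*Proof.* Let $\Delta=E\cup\{p\}$ with $|E|=h^2$ and $h\ge3$. Put $k=\lfloor n/2\rfloor$ and $k^*=n-k$, so that $h\le k\le k^*\le\frac23|E|$. Let $\bar x$ have all coordinates $1/h$. We compare two families of matroids with the uniform matroid of rank $k$.

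For $S\subseteq E$ with $|S|=h-1$, let the independent sets of $M_S$ be the sets of size at most $k$ that do not contain $S\cup\{p\}$. This is a truncation of a matroid with one circuit. The set $S$ is a nucleus of the elementary game at $p$, and $\bar x(S)<1$. So $\bar x$ must be rejected.

A query distinguishes $M_S$ from the uniform matroid only if it has size at most $k$ and contains $S$. For a fixed query and a uniformly random $S$, this has probability at most $(2/3)^{h-1}$.

Next, let $\mathcal R=(R_1,\dots,R_h)$ be a partition of $E$ into sets of size $h$. Form a graph from the edge $p$ and $h$ internally disjoint paths between its ends, with edge sets $R_i$. Its rank is $h^2-h+1\ge k^*$. Truncate its graphic matroid to rank $k^*$, and let $M_{\mathcal R}$ be the dual of the truncation. Each $R_i\cup\{p\}$ is a cocircuit of $M_{\mathcal R}$. The point $\bar x$ is the average of the indicator vectors of $R_1\cup\{p\},R_2,\dots,R_h$, so it must be accepted.

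Sets of size greater than $k$ are dependent in $M_{\mathcal R}$. For a query $A$ of size at most $k$, fix $J\subseteq\Delta\setminus A$ with $|J|=k^*$. If $A$ is dependent in $M_{\mathcal R}$, then $J$ contains a cycle of the graph, and hence some $R_i$. For a uniformly random partition, this has probability at most $h(2/3)^h$.

Run the algorithm on the uniform matroid. If it makes fewer than $(3/2)^{h-1}/h$ queries, the union bound gives an $S$ and an $\mathcal R$ for which all answers are unchanged. The algorithm then makes the same decision on $M_S$ and $M_{\mathcal R}$, a contradiction. □

Finally, Theorem 1 has no efficient analogue for all greedoids unless P = NP. This is so even for rooted spanning arborescences, which are the bases of the directed branching greedoid [18] and over which linear optimization is easy.

**Proposition 7.** *In arborescence interdiction with weights in $\{0,1\}$, deciding whether a given set is a nucleus is coNP-hard. Consequently, membership in any family of complete relaxations of these games is NP-hard.*

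*Proof.* Take a digraph on $V$ with distinct vertices $s$ and $t$, where $t$ is reachable from $s$, and give its arcs weight one. Add a set $S$ of zero-weight arcs from $t$ to every vertex other than $s$ and $t$. The structures are the spanning arborescences rooted at $s$.

A set $X\supseteq S$ contains a structure exactly when it contains an $s$-$t$ path. Such a path uses no arc of $S$, and it extends to an arborescence by arcs of $S$. Thus $\operatorname{opt}(X)$ is the length of a shortest $s$-$t$ path in $X$, and $\phi(S)$ is the length of a longest simple $s$-$t$ path in the original digraph.

With $r=|V|-1$, the set $S$ is a nucleus if and only if there is no Hamiltonian $s$-$t$ path, which is coNP-hard to decide [13]. By (3), $\mathbf 1_{\Delta\setminus S}$ belongs to a complete relaxation exactly when $S$ is not a nucleus. □

## 6 Conclusion

For regular and graph-generated matroids, the heuristic search for critical nuclei in [24] can be replaced by one linear program that enforces all nucleus inequalities. The program has polynomial size when the weights are polynomially bounded or take a bounded number of values, and quasi-polynomial size otherwise. For graph-generated matroids, it also enforces the inequalities of every depth.

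The weights and the target enter only through the formula for $\theta$, so any smaller formula would improve the bounds directly. The formula of Lemma 2 relies on sorting networks, and we make no claim that the general construction is practical. The formulation for spanning trees with 0/1 weights avoids this step and is a natural candidate for computational study. It would also be interesting to know whether all regular matroids have linking relaxations of polynomial size, since this would extend Theorem 3(2) to them.
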